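# The price of a fixed transaction cost in impulsive control of portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor trades a bank account and $d$ stocks over a finite horizon, without borrowing or short-selling. Each transaction bears a given positive proportional cost and a fee $K$. Prices are continuous and satisfy a moment condition on the number of their oscillations; they need not be Markov processes or semimartingales. The reward is smooth, increasing and subject to growth conditions which admit logarithmic and power utility of terminal wealth. It is shown that the fee lowers the optimal reward by $O(K^{2/3})$ if $d\le 2$, and by $O(K^{4/7})$ if $d\geq 3$. Neither exponent can be improved in this class, even for logarithmic utility and Itô prices with bounded coefficients.

**Keywords:** impulsive control, singular control, fixed transaction costs, shadow price, rate of convergence

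## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions. The market consists of a bank account $S^0\equiv1$ and $d$ stocks. Their prices $S^1,\dots,S^d$ are positive, continuous and adapted, and $S(0)$ is deterministic. The filtration may contain any economic factors. A portfolio is a non-zero vector $N\in[0,\infty)^{d+1}$ of numbers of shares. Fix $\lambda\in(0,1)$. Apart from the fee, changing the portfolio by $u$ at prices $s$ requires the amount

$$\Phi(u,s)=u\cdot s+\lambda\sum_{i=1}^d|u^i|s^i .$$

An impulsive strategy starting from a given portfolio $N_0=\eta$ is a finite sequence $\Pi=((N_1,\tau_1),\dots,(N_n,\tau_n))$ of any length. The $\tau_k$ are non-decreasing stopping times in $[0,T]\cup\{\infty\}$, the portfolios $N_k$ are $\mathcal F_{\tau_k}$-measurable, and

$$\Phi\big(N_k-N_{k-1},S(\tau_k)\big)+K\le0\qquad\text{on }\{\tau_k\le T\}. \tag{1}$$

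These strategies form the class $\mathcal A_K$. We write $N(t)$ for the portfolio held at time $t$, $H(t)=(N^i(t)S^i(t))_{i=0}^d$ for the positions, and $W(t)=|H(t)|$ for the wealth, where $|\cdot|$ is the $\ell^1$ norm. The reward functional and the value are

$$J(\Pi)=\mathbb E\Big\{\int_0^TF\big(t,H(t)\big)dt+U\big(H(T)\big)\Big\},\qquad v_K=\sup_{\Pi\in\mathcal A_K}J(\Pi).$$

Problems with $K>0$ have been studied through Bellman equations and quasi-variational inequalities (see [2], [4], [10], [11], [13]). Palczewski and Stettner [15] consider existence of optimal strategies in general Feller markets with factors. Such results say little about the size of $v_K$ or about how to trade. For $K=0$ the set of strategies is convex and duality is available. This raises a basic question: how much of $v_0$ does the fee take away, and how can a strategy for $K=0$ be turned into a good strategy for $K>0$?

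Known answers concern special situations. For $\lambda=0$ the loss is of order $K^{1/2}$ in regular diffusion models [1]. The papers [2] and [6] let several costs vanish together, so they also expand around a frictionless target. When the proportional cost stays fixed, one-dimensional impulse problems have an infinite derivative in $K$ at zero ([12], [14]). Convergence for the long-run problem with one Black–Scholes stock and a fee proportional to wealth is proved in [7]. We know of no rate for fixed $\lambda>0$ with several stocks or general prices. An expansion would require regularity of a multidimensional free boundary problem, and without the Markov property that problem is not available.

Under Assumptions OSC and RW below we prove that

$$0\le v_0-v_K\le CK^{\theta},\qquad \theta=\begin{cases}2/3,&d\le2,\\ 4/7,&d\ge3,\end{cases} \tag{2}$$

and that both exponents are optimal in this class of problems.

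The first exponent is the expected one. Trading in lots of size $\delta$ costs $K/\delta$ in fees and $\delta^2$ in displacement. The second comes from the ban on borrowing. An investor may have to sell one stock before learning which of two others to buy, while keeping cash is costly. Large lots then reach random destinations, and the errors add up like a random walk. We correct them by sending a fraction $q$ of the money in small lots of size $q\delta$, through a small stock of cash. The total loss is

$$K/\delta+q\delta+(\delta/q)^2,$$

whose minimum is of order $K^{4/7}$. Section 6c shows that no strategy does better in general.

Three ideas are borrowed. Shadow prices under short-sale constraints appear in [5]. The hyperbolic cosine potential comes from balancing games [16]. Counting transactions by reinvesting saved fees is the device of [15, Proposition 2.1]. Optimality of the exponents is meant over a class of markets: we do not claim that $4/7$ occurs for constant coefficients. Unlike [15], we do not treat price jumps, consumption or an infinite horizon.

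## 2. Preliminary results

Put $\Xi(t)=(t,\log S^1(t),\dots,\log S^d(t))$. For $c>0$ let $\nu_c$ be the largest number of non-overlapping subintervals of $[0,T]$ over each of which some coordinate of $\Xi$ changes by at least $c$. Distances between values of $\Xi$ are taken in the maximum norm.

**Assumption OSC.** $\mathbb E\,e^{p\nu_c}<\infty$ for all $p,c>0$.

Examples are given in Section 6a. Constants $C$ and $C_p$ may change from line to line. They depend only on $d,\lambda,T,\eta,S(0)$, on bounds for the expectations in OSC, on the constant $L$ of Section 3, and on $p$ where indicated. The letter $\Gamma$ denotes a random variable, also changing from line to line, with $\Gamma\geq1$ and $\|\Gamma\|_p\le C_p$ for every finite $p$.

An **order** is a purchase or sale of one stock against the bank account with $\Phi=0$. A sequence of orders is **one-directional** if no stock is both bought and sold in it.

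**LEMMA 2.1.** Let $\nu=\nu_{\log(1+\lambda)}$ and $\Gamma_0=(1+\lambda)^{1+\nu}$.

i) For $t\le t'$ we have $\Gamma_0^{-1}\le S^i(t')/S^i(t)\le\Gamma_0$, and every strategy satisfies $W(t')\le\Gamma_0W(t)$.

ii) If a strategy consists of $\mathcal E\geq 1$ consecutive one-directional blocks of orders, then $\inf_tW(t)\ge e^{-C(\mathcal E+\nu)}$.

**Proof.** Starting from $t$, cut time whenever $\Xi$ has moved by $\log(1+\lambda)$ since the last cut. This gives at most $1+\nu$ windows, and the bound on prices follows. In a window starting at $\sigma$ we have $(1-\lambda)S^i\le S^i(\sigma)\le(1+\lambda)S^i$. Hence no transaction in it increases $N\cdot S(\sigma)$, and wealth grows there by a factor of at most $1+\lambda$. This proves i).

For ii), blocks and windows together cut the strategy into at most $\mathcal E+\nu$ pieces. Let $\kappa=(1-\lambda)/(1+\lambda)^2$. On a given piece, value cash at $1$, the stocks being sold at $\kappa S^i(\sigma)$, and the other stocks at $S^i(\sigma)/\kappa$. No order in the piece lowers this valuation, and the valuation is comparable with $W$. So wealth falls by at most a constant factor on each piece. ■

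Fees will be paid by shrinking the whole portfolio.

**LEMMA 2.2.** Let $(M_k,\tau_k)$ be a finite adapted sequence of portfolios and times, with $M_0=\eta$, which need not satisfy (1). Put $\rho_0=1$ and

$$\rho_k=\rho_{k-1}-\frac{K+\Phi\big(M_k-M_{k-1},S(\tau_k)\big)^+}{(1-\lambda)\,M_k\cdot S(\tau_k)} .$$

The strategy which moves to $\rho_kM_k$ at $\tau_k$ as long as $\rho_k\ge1/2$, and makes no further transactions, belongs to $\mathcal A_K$.

**Proof.** The change of portfolio is $\rho_{k-1}(M_k-M_{k-1})-(\rho_{k-1}-\rho_k)M_k$. The function $\Phi(\cdot,s)$ is sublinear and $\Phi(-M_k,s)\le-(1-\lambda)M_k\cdot s$. This gives (1). ■

## 3. The optimization problem

The rewards may be random: $F(\cdot,h)$ is progressively measurable and $U(h)$ is $\mathcal F_T$-measurable. Derivatives refer to $h\in[0,\infty)^{d+1}\setminus\{0\}$.

**Assumption RW.** $F$ and $U$ are twice continuously differentiable in $h$, and there is a constant $L\ge1$ such that

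i) $F$, $U$ and their first two derivatives are bounded in absolute value by $L(|h|^L+|h|^{-L})$;

ii) $\partial_iU(h)\ge L^{-1}(1+|h|)^{-L}$ for $i=0,\dots,d$;

iii) either $F\equiv0$, or else $\partial_0U\ge1/L$ and $0\le\partial_iF\le L$ for all $i$.

Concavity is not required. The main example is $F\equiv0$ with $U$ a logarithmic or power utility of the liquidation value $h^0+(1-\lambda)\sum_{i\ge1}h^i$. The second alternative in iii) admits increasing running rewards which measure the quality of the portfolio. By monotonicity and Lemma 2.1, $J$ is well defined in $[-\infty,\infty)$ and $v_K$ is finite.

**THEOREM 3.1.** Under OSC and RW, the bound (2) holds for all $K\in(0,1)$.

**THEOREM 3.2.** Let $T=2$, $F\equiv0$, and let $U$ be the logarithm of the liquidation value. Consider markets

$$dS^i(t)/S^i(t)=\mu^i(t)dt+dB^i(t),\qquad S^i(0)=1,$$

where $B$ is a standard $d$-dimensional Brownian motion and the adapted drifts are bounded by a suitable constant depending only on $\lambda$. There are $c,K_0>0$, depending only on $d$ and $\lambda$, with the following properties.

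i) Let $d\ge1$ and $\eta=(1,1,0,\dots,0)$. In one such market $v_0-v_K\ge cK^{2/3}$ for all $K\in(0,K_0]$.

ii) Let $d\ge3$ and $\eta=(0,1,0,\dots,0)$. For each $K\in(0,K_0]$ there is such a market with $v_0-v_K\ge cK^{4/7}$. There is also a single such market with $v_0-v_K\ge cK^{4/7}/\log^2K$ for all $K\in(0,K_0]$.

The constant in Theorem 3.1 is uniform over the markets of Theorem 3.2. Thus the worst loss over these markets has exactly the order $K^\theta$. Theorem 3.1 is proved in Sections 4 and 5, and Theorem 3.2 in Section 6. We first record a consequence.

**COROLLARY 3.3.** Assume OSC and RW, and let $K\in(0,1)$. If $\Pi\in\mathcal A_K$ and $J(\Pi)\ge v_K-K^\theta$, then the number $n_\Pi$ of its transactions satisfies $(\mathbb E\sqrt{n_\Pi})^2\le CK^{\theta-1}$.

**Proof.** Run $\Pi$ without fees and leave the savings in the bank. The resulting strategy is in $\mathcal A_0$, so its wealth is at most $\Gamma$. By RW its reward is at least $J(\Pi)+K\,\mathbb E(n_\Pi/\Gamma)$. Theorem 3.1 gives $\mathbb E(n_\Pi/\Gamma)\le CK^{\theta-1}$. Apply the Schwarz inequality. ■

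A nearly optimal investor therefore makes $O(K^{-1/3})$ or $O(K^{-3/7})$ transactions in probability. The budget argument of [15, Lemma 4.1], which applies to all strategies, gives $O(K^{-1})$.

**REMARK 3.4.** If the rewards are concave or bounded below, $v_0$ is also the value of the singular control problem over right-continuous self-financing portfolios of finite variation. Indeed, mix such a portfolio with a small share of $\eta$. The loss of reward vanishes with that share, and the mixture dominates a multiple of $\eta$. Now sample the mixture along finer and finer partitions. The sum of the terms $\Phi^+$ in Lemma 2.2 tends to zero by uniform continuity of $S$. The rewards of the resulting impulsive strategies converge by dominated convergence.

## 4. The problem without the fixed cost

In this section and the next we assume OSC and RW. A **grid** is a sequence of stopping times $0=t_0\le\dots\le t_n\le t_{n+1}=T$. It has mesh at most $c$ if the oscillation of $\Xi$ on $[t_k,t_{k+1}]$ is at most $c$ for every $k<n$. Trading takes place at $t_0,\dots,t_n$. We now write $N_k$ for the portfolio after date $t_k$, put $N_{-1}=\eta$, and set $\mathbb E_k=\mathbb E(\cdot\,|\mathcal F_{t_k})$.

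Each date is divided into $2d$ **steps**. In the first $d$ steps a fraction of each stock is sold. In the remaining steps a fraction of the current cash is spent on each stock in turn. Any strategy on the grid can be replaced by one of this form with the same stock holdings and at least as much cash. This does not lower the reward.

**LEMMA 4.1.** For $K=0$ there is an optimal strategy on each grid. For each $c>0$, $v_0$ is the supremum of the optimal rewards over grids of mesh at most $c$.

**Proof.** The payoff is a continuous function of the fractions, which range over a compact cube. Its maximum modulus is integrable by Lemma 2.1. Regard it as an integrable random element of the space of continuous functions on the cube. Apply $\mathbb E_n$, maximize over the fractions of date $n$, apply $\mathbb E_{n-1}$, and continue backwards. Measurable maximizers define an optimal strategy.

Next take a strategy in $\mathcal A_0$, which we may assume consists of orders. Merge its transaction times with $0$ and the successive times at which $\Xi$ moves by $c/2$, all capped at $T$. Keep the first $n+1$ of these times. They form a grid of mesh at most $c$. The strategy stopped at $t_n$ agrees with the original one outside an event whose probability tends to zero as $n\to\infty$. Lemma 2.1 provides the domination needed for convergence of the rewards. ■

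Fix a grid and an optimal strategy $N$ on it, with positions $H$ and wealth $W$. From now on a bound on a $p$-th moment, including those implicit in $\Gamma$, is asserted for all grids whose mesh is below a threshold depending only on $p$ and the data. No constant depends on $n$. Only finitely many moments enter the final estimate.

Put

$$f_k^i=\int_{t_k}^{t_{k+1}}\partial_iF(t,H(t))S^i(t)\,dt,\qquad Z^i_{n+1}=\partial_iU(H(T))S^i(T).$$

For $k=n,\dots,0$ define $Y_k=\mathbb E_k(f_k+Z_{k+1})$ and

$$Z_k^0=\max\Big\{Y_k^0,\ \max_{j\ge1}\frac{Y_k^j}{(1+\lambda)S^j(t_k)}\Big\},\qquad Z_k^i=\max\big\{Y_k^i,\ (1-\lambda)S^i(t_k)Z_k^0\big\},\quad i\ge1.$$

Every $Z^i$ is a strictly positive supermartingale, and

$$(1-\lambda)S^i(t_k)\le Z_k^i/Z_k^0\le(1+\lambda)S^i(t_k),\qquad k\le n. \tag{3}$$

For a strategy $M$ on the grid, the linearized reward is $\ell(M)=\mathbb E\{\sum_kf_k\cdot M_k+Z_{n+1}\cdot M_n\}$. Conditioning and summation by parts give

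$$\ell(M)=\mathbb E\,Z_0\cdot\eta+\mathbb E\sum_{k=0}^nZ_k\cdot(M_k-M_{k-1})-\mathbb E\sum_{k=0}^n(Z_k-Y_k)\cdot M_k . \tag{4}$$

**LEMMA 4.2.** Every non-zero order of $N$ in stock $i$ at date $k$ is executed at the price $Z_k^i/Z_k^0$. Moreover, $N_k^i>0$ implies $Z_k^i=Y_k^i$, for $i=0,\dots,d$.

**Proof.** By (3), each order makes a non-positive contribution to the first sum in (4). The terms of the second sum are non-negative.

Both sums vanish for the following strategy $M$. At date $k$ it sells out of each stock with $Z_k^i>Y_k^i$. Then, if $Z_k^0>Y_k^0$, it spends all cash on a stock attaining the maximum in the definition of $Z_k^0$.

The strategies $N+\varepsilon(M-N)$, $0\le\varepsilon\le1$, belong to $\mathcal A_0$. Differentiating their reward at $\varepsilon=0$, which Lemma 2.1 and RW justify, gives $\ell(N)\ge\ell(M)=\mathbb E Z_0\cdot\eta$. Hence all the contributions of $N$ to the two sums vanish. ■

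Cut the steps into **epochs**. A new epoch starts at the first order of $N$ which would prevent the current epoch from being one-directional. Let $\mathcal E$ be the number of epochs.

**PROPOSITION 4.3.** We have $e^{\mathcal E}\le\Gamma$. In particular, $\Gamma^{-1}\le W(t)\le\Gamma$ for all $t$.

**Proof.** Fix a stock $j$ and a large $p$. Let the mesh be at most $c\le1$, where $c$ is chosen below. By Lemma 4.2, stock $j$ is never bought and sold at the same date. Let $\sigma_1$ be the first date at which it is bought. Let $\sigma_{r+1}$ be the first date of a purchase after the first sale following $\sigma_r$. Denote the number of these dates by $R_j$, and put $R=\max_jR_j$. Each new epoch requires a change of direction in some stock, so $\mathcal E\le1+2dR$.

Write $\sigma=\sigma_r$. Let $\rho$ be the first later date at which stock $j$ is sold or $\Xi$ is at distance at least $c$ from $\Xi(t_\sigma)$. Put $\rho=n$ if there is no such date. Let $A$ be the event that $j$ is sold at $\rho$. On $[t_\sigma,t_\rho]$ the process $\Xi$ stays within $2c$ of $\Xi(t_\sigma)$. By (3),

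$$D_k=(1+\lambda)e^{2c}S^j(t_\sigma)Z_k^0-Z_k^j\ge0,\qquad\sigma\le k\le\rho .$$

Lemma 4.2 gives $D_\sigma=(e^{2c}-1)Z_\sigma^j$, and $D_\rho\ge2\lambda Z_\rho^j$ on $A$. For $\sigma\le k<\rho$ the stock is held, so $Z_k^j=\mathbb E_k(f_k^j+Z_{k+1}^j)$. Since $Z^0$ is a supermartingale,

$$2\lambda\,\mathbb E_\sigma(Z_\rho^j1_A)\le D_\sigma+\mathbb E_\sigma\sum_{\sigma\le k<\rho}f_k^j\le Cc\,Z_\sigma^j .$$

The last inequality uses RW iii): if $F\not\equiv0$, the sum is at most $2cLe^{2c}S^j(t_\sigma)$, while $Z_\sigma^j\ge S^j(t_\sigma)/L$. We can therefore choose $c$, depending on $p$, so that

$$\mathbb E_\sigma\big(Z_\rho^je^{p1_A}\big)\le2Z_\sigma^j .$$

Iterate this over $r$, using the supermartingale property between $\rho$ and $\sigma_{r+1}$. The event $A$ fails for at most $\nu_c+1$ values of $r$. Hence

$$\mathbb E\big\{Z^j_{n+1}\,e^{(p-1)R_j-p(\nu_c+1)}\big\}\le\mathbb EZ_0^j. \tag{5}$$

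By RW ii) and Lemma 2.1, $Z_{n+1}^j\ge1/\Gamma$. By (3), RW i) and Lemma 2.1,

$$\mathbb EZ_0^j\le C\,\mathbb EZ_0\cdot\eta=C\ell(N)\le\mathbb E\big(\Gamma e^{C_1R}\big),$$

where $C_1$ does not depend on $p$. Put $a=(p-1)/2$ and assume $a\ge2C_1$. Sum (5) over $j$ and apply the Schwarz inequality on both sides. This gives

$$\mathbb Ee^{aR}\le C_p\big(\mathbb Ee^{2C_1R}\big)^{1/4}\le C_p\big(\mathbb Ee^{aR}\big)^{1/4}.$$

The expectation is finite because $R\le n+1$. It is therefore bounded independently of the grid. As $a$ can be arbitrarily large, $e^{\mathcal E}\le\Gamma$. The bounds on wealth follow from Lemma 2.1. ■

Although $S$ may fail to be a semimartingale, the prices at which $N$ trades satisfy semimartingale estimates.

**LEMMA 4.4.** We have $\sum_k(Z_k^0-Y_k^0)\le\Gamma$. Each process $Q^i=Z^0/Z^i$, $k\le n$, is bounded by $\Gamma$. It is the sum of a martingale with square function at most $\Gamma$ and a process with total variation at most $\Gamma$.

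**Proof.** Jensen's inequality gives $1/Z_k^i\le\mathbb E_k(1/Z_{n+1}^i)$. By (3), Lemma 4.2 and Proposition 4.3,

$$(1-\lambda)Z_k^0\,N_k\cdot S(t_k)\le Z_k\cdot N_k=\mathbb E_k\Big\{\sum_{l\ge k}f_l\cdot N_l+Z_{n+1}\cdot N_n\Big\}\le\mathbb E_k\Gamma .$$

Doob's inequality now shows that all $Z_k^i$ lie in $[\Gamma^{-1},\Gamma]$.

Let $\Lambda^i$ be the increasing process in the Doob decomposition of $Z^i$. The Garsia–Neveu inequality $\|\Lambda^i_{n+1}\|_p\le p\|\max_kZ_k^i\|_p$ (see [9, Chapter VI]) gives $\Lambda^i_{n+1}\le\Gamma$. This proves the first claim, since $f_k\ge0$. By the Burkholder–Davis–Gundy inequality, the martingale part of $Z^i$ has square function at most $\Gamma$.

Finally, with $\zeta_k=(\Delta Z_k^0-Q^i_{k-1}\Delta Z_k^i)/Z^i_{k-1}$ we have

$$\Delta Q_k^i=\zeta_k-\zeta_k\,\Delta Z_k^i/Z_k^i .$$

Insert the Doob decompositions into the first term. The martingale increments give the required martingale. Everything else has variation at most $\Gamma(\Lambda^0_{n+1}+\Lambda^i_{n+1}+\sum_k|\Delta Z_k|^2)$. ■

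## 5. Grouping of orders

We first consider money flowing from one source, through the bank account, to several destinations. No prices are involved.

**LEMMA 5.1.** Let $I_m,O_m^1,\dots,O_m^d$ be deterministic non-decreasing sequences starting from zero, at most one of which increases at each step. Assume $O_m:=\sum_jO_m^j\le I_m$, and let $\delta\in(0,1)$. There are non-decreasing sequences $\tilde I,\tilde O^1,\dots,\tilde O^d$ starting from zero, computed at step $m$ from the data up to $m$ and auxiliary random numbers, such that:

i) each increases only when its counterpart does, and up to step $m$ there are at most $4(1+I_m/\delta)$ increases in total;

ii) $\tilde I_m-\sum_j\tilde O_m^j$ is non-negative, and is at most $(2d+1)\delta^{4/3}$ whenever $I_m=O_m$;

iii) $|\tilde I_m-I_m|\le\delta$ and $\|\tilde O_m^j-O_m^j\|_p\le C_p\delta^{2/3}$, where $C_p$ depends only on $p$ and $d$.

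**Proof.** Put $q=\delta^{1/3}$ and $h=q/d$. Parametrize the outflow by its cumulative amount $x$, and let $j(x)$ be the destination at level $x$. Choose independent points $\xi_n$, uniform on the cells $(n\delta,(n+1)\delta]$, $n\ge0$.

*Large lots.* A lot of size $(1-q)\delta$ enters when $I$ reaches $\xi_n$. It leaves for $j(\xi_n)$ when $O$ reaches $\xi_n$.

*The small flow.* In addition, destination $j(x)$ receives money at rate $q$ per unit of $x$, modified as follows. For each ordered pair $(j,l)$ with $j\ne l$ there is a tank of capacity $h\delta$, initially empty. A closed tank does nothing. An open tank withholds money from $j$ at rate $h$ while $j(x)=j$, unless it is full. It pays money to $l$ at rate $h$ while $j(x)=l$, unless it is empty.

Let $\varphi^j(x)$ be the cumulative small flow received by $j$. It is non-decreasing because $(d-1)h\le q$, and it increases only where $j(x)=j$. Also $0\le qx-\sum_j\varphi^j(x)\le dq\delta$. Define

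$$\tilde I_m=(1-q)\delta\,\#\{n:\xi_n\le I_m\}+q\delta\,\lceil I_m/\delta\rceil,$$

$$\tilde O_m^j=(1-q)\delta\,\#\{n:\xi_n\le O_m,\ j(\xi_n)=j\}+q\delta\,\lfloor\varphi^j(O_m)/(q\delta)\rfloor .$$

Properties i), ii) and the bound on $\tilde I-I$ follow, however the tanks are operated.

*Operation of the tanks.* For each pair $j<l$ we keep an account $y_n=y_n^{jl}$, with $y_0=0$. During cell $n$, tank $(j,l)$ is open if $y_n\ge0$, and tank $(l,j)$ is open otherwise. Let $2w_n$ be the amount entering the open tank during the cell plus the amount leaving it. Let $p_n^j$ be the proportion of the cell on which $j(x)=j$. When the cell is completed, put

$$y_{n+1}=y_n-\operatorname{sgn}(y_n)w_n+\zeta_n,\qquad \zeta_n=(1-q)\delta\big(p_n^l1_{j(\xi_n)=j}-p_n^j1_{j(\xi_n)=l}\big),$$

with $\operatorname{sgn}0=1$. Set $y^{lj}=-y^{jl}$.

The sum over $l\ne j$ of the last bracket is $1_{j(\xi_n)=j}-p_n^j$. The total intake and the total payout of a tank each differ from their mean by at most $h\delta$. An incomplete cell contributes at most $C\delta$. Therefore

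$$\Big|\tilde O_m^j-O_m^j-\sum_{l\ne j}y_n^{jl}\Big|\le C\delta,\qquad n=\lfloor O_m/\delta\rfloor . \tag{6}$$

*Size of the accounts.* Put $\mu_n=\min(p_n^j,p_n^l)$, a deterministic number. If the open tank is never full during the cell, it takes in $h\delta p_n^j$. If it is never empty, it pays out $h\delta p_n^l$. Otherwise its level crosses its whole capacity. Hence

$$h\delta\mu_n/2\le w_n\le\delta .$$

The variable $\zeta_n$ is independent of $(y_n,w_n)$. It is centred, $|\zeta_n|\le\delta$, and $\mathbb E\zeta_n^2\le\delta^2\mu_n$.

Let $\beta=h/(16\delta)$, $s_n=h^2\mu_n/128$, and $\psi(y)=\cosh\big(\beta(|y|-\delta)^+\big)$. We have $\psi''\le\beta^2\psi$ almost everywhere and $\psi(y+z)\le e^{\beta|z|}\psi(y)$. Taylor's formula gives

$$\mathbb E\psi(y+\zeta_n)\le(1+2\beta^2\delta^2\mu_n)\psi(y)=(1+s_n)\psi(y).$$

Since $\sinh z\ge\cosh z-1$ for $z\ge0$, the bounds on $w_n$ give

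$$\psi\big(y_n-\operatorname{sgn}(y_n)w_n\big)-1\le e^{-4s_n}\big(\psi(y_n)-1\big).$$

If $\mathbb E\psi(y_n)\le2$, it follows that $\mathbb E\psi(y_{n+1})\le(1+s_n)(1+e^{-4s_n})\le2$, because $s_n\le1/128$. By induction $\mathbb E\psi(y_n)\le2$ for all $n$. Thus $\|y_n\|_p\le\delta+C_p/\beta\le C_p\delta^{2/3}$, and (6) completes the proof. ■

Fix $\delta\in(0,1)$, and put

$$b=\delta\quad\text{if }d\le2,\qquad b=\delta^{2/3}\quad\text{if }d\ge3 .$$

We adjoin to $\mathcal F_0$ a supply of random numbers independent of $\mathcal F_T$. This preserves (4) and Lemma 4.4.

**PROPOSITION 5.2.** There is a strategy $M$ without fees, consisting of orders on the grid and possibly using these random numbers, such that:

i) $M$ places a non-zero order at a step only if $N$ does, and it places at most $\Gamma/\delta$ such orders;

ii) after every step, $N^i=0$ implies $M^i=0$ for $i\ge1$, and $N^0=0$ implies $M^0\le\Gamma b^2$;

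iii) its positions satisfy $\|H^M(t)-H(t)\|_p\le C_pb$ for every $t\in[0,T]$.

**Proof.** In this proof portfolios are indexed by steps $m$. Write $N_m=A_mN_{m-1}$, where the non-negative matrix $A_m$ transfers the fraction chosen by $N$ at step $m$.

The strategy $M$ has an active part and a reserve of idle cash. It is built in stages. A stage starts after a step $m_0$, with an active portfolio $X_{m_0}$ whose support is contained in that of $N_{m_0}$. The first stage starts from $\eta$. The **target** of the stage is $X_m=A_mX_{m-1}$, $m>m_0$. Its support stays within that of $N_m$, and it trades only when $N$ does.

*Proposed orders.* Consider the steps after $m_0$ and before the next epoch begins. Let $I^i$ be the target's cumulative proceeds from stock $i$, and $O^j$ its cumulative spending on stock $j$. We propose proceeds $\tilde I^i$ and spending $\tilde O^j$ as follows.

If $X^0_{m_0}>0$, call the stage **liquid** and put $\tilde I^i=\delta\lceil I^i/\delta\rceil$, $\tilde O^j=\delta\lfloor O^j/\delta\rfloor$. The proposed cash is at least $X^0$.

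If $X^0_{m_0}=0$, divide the target's cash into sub-accounts according to the stock from which it came. Each purchase draws the same fraction from every sub-account. For each source $i$ this defines outflows $O^{ij}$ with $\sum_jO^{ij}\le I^i$. Within an epoch $O^{ii}=0$.

- If $d\le2$, each source has at most one destination. Round both $I^i$ and $O^{ij}$ down to multiples of $\delta$.
- If $d\ge3$, apply Lemma 5.1 to each source, with fresh random numbers.

Put $\tilde O^j=\sum_i\tilde O^{ij}$. In both cases the proposed cash is non-negative, and it is at most $Cb^2$ whenever $X^0=0$.

*The closing step.* Follow the proposals strictly before the first step $m^*$ at which one of the following occurs, with priority in this order:

(a) a new epoch begins;

(b) the target makes a non-zero sale of a stock $i$, after which $X^i\le b$ or the proposed holding of $i$ is negative;

(c) the stage is liquid and $X^0$ becomes zero.

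If none occurs, $m^*$ is the last step plus one and the construction ends. Otherwise, at step $m^*$, first move the active cash to the reserve if $X^0_{m^*-1}=0$. Then, in cases (a) and (c), apply $A_{m^*}$ to the active portfolio. In case (b), sell all of stock $i$. The result starts the next stage.

Before $m^*$ our stock holdings are non-negative, and they vanish wherever those of the target vanish. Indeed, we buy only when the target buys, and a stock sold by the target still has $X^i>b$. The closing step therefore leaves an active portfolio supported within the support of $N_{m^*}$. It places a non-zero order only if $N$ does.

*Counting.* Case (b) occurs at most $d$ times in an epoch, since the stock sold out is not bought again in that epoch. After case (c) the next stage is not liquid, so two consecutive stages cannot both end by (c). Hence there are at most $C\mathcal E$ stages. The target is one-directional within a stage, so its total flows are at most $\Gamma$, by Lemma 2.1. Each stage thus has at most $\Gamma/\delta$ orders and adds at most $Cb^2$ to the reserve. Proposition 4.3 now gives i) and ii).

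*The error within a stage.* Consider the $r$-th stage, with all errors equal to zero if it does not occur. Let $\mathcal G$ be generated by $\mathcal F_T$ and the random numbers of earlier stages. The target is $\mathcal G$-measurable. Put

$$e^i=(\tilde O^i-O^i)-(\tilde I^i-I^i),$$

extended by zero up to $m_0$ and kept constant from the start of the next epoch. This process is adapted, and $\mathbb E(|e_m^i|^p\,|\,\mathcal G)\le C_pb^p$ for every $m$.

Let $D_m$ be the proposed portfolio minus $X_m$, extended in the same way. Then $D^0=-\sum_ie^i$. By Lemma 4.2, all proposed orders in stock $i$ are executed at the price $1/Q^i$. Regarding $Q^i$ as constant over the steps of one date, we obtain

$$D_m^i=\sum_{l\le m}Q_l^i\,\Delta e_l^i=Q_m^ie_m^i-\sum_{l\le m}e_{l-1}^i\,\Delta Q_l^i . \tag{7}$$

Decompose $Q^i$ as in Lemma 4.4. Apply the Burkholder–Davis–Gundy inequality to the martingale part, and then Minkowski's inequality, conditionally on $\mathcal G$, to both parts. The maximum over $m$ of the modulus of the last sum in (7) then has $L^p$ norm at most $C_pb$. Consequently,

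$$\|D_m\|_p\le C_pb\quad\text{for every $\mathcal G$-measurable index }m. \tag{8}$$

Let $D^*$ be the largest modulus, over all steps and stocks, of the part of (7) due to sales. Since $|\tilde I^i-I^i|\le\delta$ surely, the same argument gives $\|D^*\|_p\le C_p\delta$.

We claim that (8) also holds at the index $m\wedge(m^*-1)$. If $d\le2$, no random numbers are used and $m^*$ is $\mathcal G$-measurable. If $d\ge3$, define $m'$ like $m^*$ but omit the condition on the proposed holding in (b). Then $m'$ is $\mathcal G$-measurable, and

$$\mathbb P(m^*\ne m')\le\mathbb P(D^*>b)\le C_p\delta^{p/3}$$

for every $p$. On this event use the crude bound $\max_m|D_m|\le\Gamma$. Hölder's inequality proves the claim.

*Adding the errors.* In case (b) we have $X^i_{m^*}\le b+D^*$. So in all three cases the new and the old target differ at $m^*$ by at most $\Gamma\varepsilon_r$, where

$$\varepsilon_r=|D_{m^*-1}|+D^*+b,\qquad\|\varepsilon_r\|_p\le C_pb .$$

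This difference is carried forward by the matrices $A_m$. Lemma 2.1 i), applied to its positive and negative parts, shows that its size in money grows by a factor of at most $\Gamma_0$. The first target is $N$ itself. Thus $M-N$ is the sum of these propagated differences, the error of the current stage, and the reserve. By Hölder's inequality and Proposition 4.3,

$$\|H^M(t)-H(t)\|_p\le C_pb\sum_{r\ge1}\mathbb P(C\mathcal E\ge r)^{1/(3p)}+C_pb^2\le C_pb .$$

■

**Proof of Theorem 3.1.** Since $\mathcal A_K\subseteq\mathcal A_0$, we have $v_K\le v_0$.

Take $M$ from Proposition 5.2. It is one-directional on each epoch, so its wealth lies in $[\Gamma^{-1},\Gamma]$, as does that of $N$. By Lemma 4.2 and property i), the first sum in (4) vanishes for $M$. By property ii), only cash contributes to the second sum, and only at dates with $N_k^0=0$. Lemma 4.4 gives

$$\ell(N)-\ell(M)\le b^2\,\mathbb E\Big\{\Gamma\sum_k(Z_k^0-Y_k^0)\Big\}\le Cb^2 .$$

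On the segments joining $H(t)$ and $H^M(t)$ the second derivatives of the rewards are bounded by $\Gamma$. Taylor's formula and property iii) yield

$$J(M)\ge J(N)-Cb^2 .$$

Apply Lemma 2.2 to the non-zero orders of $M$, and call the result $M'$. There are at most $\Gamma/\delta$ such orders, so $1-\rho_k\le\Gamma K/\delta$. The wealth of $M'$ lies in $[\Gamma^{-1},\Gamma]$, even if it stops trading early. It stops early only on an event of the form $\{\Gamma K/\delta\ge1/2\}$. On and off that event we therefore have $\sup_t|H^{M'}(t)-H^M(t)|\le\Gamma K/\delta$. Hence

$$J(M')\ge J(N)-C\big(b^2+K/\delta\big).$$

For each fixed value of the auxiliary random numbers, $M'$ is a strategy in $\mathcal A_K$ for the original filtration. By Fubini's theorem $J(M')\le v_K$. Taking the supremum over sufficiently fine grids, Lemma 4.1 gives

$$v_0-v_K\le C\big(b^2+K/\delta\big).$$

Choose $\delta=K^{1/3}$ if $d\le2$, and $\delta=K^{3/7}$ if $d\ge3$. ■

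## 6. Examples

Subsection 6a verifies OSC in standard models. Subsections 6b and 6c prove the two parts of Theorem 3.2.

### 6a. Price processes

Let $d\log S^i=\mu^idt+\sigma^i\cdot dB$, where $\sigma^i$ is bounded and $\int_0^T|\mu^i|dt$ has all exponential moments. This covers the diffusions of [15, Section 6b], and also drifts which are affine in continuous Gaussian factors.

Let $\tau_m$ be the successive times at which the martingale part moves by $c/4$. By Doob's inequality, $\mathbb P(\tau_{m+1}-\tau_m\le u\,|\,\mathcal F_{\tau_m})\le Cu/c^2$. So for each $\varepsilon>0$ there is $a$ with $\mathbb E(e^{-a(\tau_{m+1}-\tau_m)}|\mathcal F_{\tau_m})\le\varepsilon$. It follows that $\mathbb P(\tau_m\le T)\le e^{aT}\varepsilon^m$. An interval over which $\log S^i$ changes by $c$ either contains some $\tau_m$ or carries $\int|\mu^i|dt\ge c/2$. Hence OSC holds, with uniform bounds when the coefficients are uniformly bounded.

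OSC also holds if each $\log S^i$ is a multiple of a fractional Brownian motion, of any Hurst index, plus an affine function of time. Indeed, the number of successive fluctuations of a given size of fractional Brownian motion on $[0,T]$ has all exponential moments, by the tail estimate in [8, Proposition 4.1].

### 6b. Markets with a prescribed optimal portfolio

Take the reward of Theorem 3.2. Below, $c$ and $C$ are positive constants depending only on $d$ and $\lambda$. We prescribe a reference strategy which is self-financing, without costs, at auxiliary prices $\tilde S$. Here $\tilde S^0=1$ and

$$d\tilde S^i/\tilde S^i=(\pi_*^i+r)\,dt+dB^i,\qquad i=1,\dots,d.$$

The vector $\pi_*$ consists of the proportions of the reference wealth $V_*$ held in the assets, at prices $\tilde S$. The process $r$ takes values in $\{0,1\}$ and satisfies $r\pi_*^0=0$. In both constructions these equations have locally Lipschitz coefficients of linear growth between deterministic dates. The market prices will satisfy

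$$(1-\lambda)S^i\le\tilde S^i\le(1+\lambda)S^i,\qquad(1-\lambda)S^i(2)=\tilde S^i(2),$$

and $\tilde S(0)$ is chosen so that $S^i(0)=1$.

For a strategy $\Pi$ let $V=N\cdot\tilde S$, let $\pi$ be its proportions, and put $e=\pi-\pi_*$. Its $k$-th transaction multiplies $V$ by $1-\chi_k$, where $\chi_k$ is at least $K$ divided by the value of $V$ before the transaction. We have $J(\Pi)=\mathbb E\log V(2)$. Put $\Delta=\mathbb E\log V_*(2)-J(\Pi)$. Itô's formula gives

$$\begin{aligned}\Delta&=\mathbb E\Big\{\int_0^2\Big(\frac12\sum_{i\ge1}(e^i)^2+r\pi^0\Big)dt-\sum_k\log(1-\chi_k)\Big\}\\&\ge c\,\mathbb E\Big\{\int_0^2\big(|e|^2+r\pi^0\big)dt+\sum_k\chi_k\Big\}.\end{aligned} \tag{9}$$

Let $G$ be the event that $|B^i(t)|\le1$ for all $i,t$ and $\Gamma_0\le C$. The drifts will be uniformly bounded, so $\mathbb P(G)\ge c$ if $C$ is large enough. On $G$ we have $c\le\tilde S^i\le C$ and $V\le C$. In particular, $\chi_k\ge cK$ there.

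**Proof of Theorem 3.2 i).** Put $r=0$ and $(1-\lambda)S^i=\tilde S^i$. The reference strategy sells stock 1 continuously, with $N_*^1(t)=1-t/4$. Making these sales at the points of a fine partition, with $K=0$, gives $\chi_k=0$ and $e\to0$. By (9), $v_0=\mathbb E\log V_*(2)$.

On $G$, the ratio $N_*^0/N_*^1$ is bounded and increases at a rate of at least $c$. Also on $G$,

$$|e|\ge c\min\big\{1,\ |N^0/N^1-N_*^0/N_*^1|\big\},$$

where the minimum is read as $1$ if $N^1=0$. Take an interval of length $K^{1/3}$. If $\Pi\in\mathcal A_K$ does not trade in it, $N^0/N^1$ is constant there, and the integral of $|e|^2$ over it is at least $cK$. If $\Pi$ does trade in it, some $\chi_k\ge cK$. There are at least $K^{-1/3}$ disjoint such intervals, so (9) gives $\Delta\ge cK^{2/3}$. ■

### 6c. Three stocks

Let $d\ge3$ and $\varepsilon=1/(3n)$, with $n$ large. Divide $[0,1]$ into $n$ periods, each with three phases of length $\varepsilon$. At the end of phase I an independent fair sign $\omega$ is revealed. It selects stock 2 if $\omega=1$ and stock 3 if $\omega=-1$. The filtration is generated by $B$ and the revealed signs.

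At the start of each period the reference strategy sells the fraction $\varepsilon$ of its holding of stock 1. At the end of phase II it spends all its cash on the selected stock. On $[0,1]$ define

$$(1-\lambda)S^1=e^{-g_1}\tilde S^1,\qquad(1+\lambda)S^j=e^{g_j}\tilde S^j\quad(j=2,3),\qquad S^i=\tilde S^i\quad(i>3).$$

The gaps $g_i$, the rate $r$ and an auxiliary process $s$ are given in the table. An arrow means linear change.

| | phase I | phase II | phase III |
|---|---|---|---|
| $g_1$ | $0\to\varepsilon$ | $\varepsilon$ | $\varepsilon\to0$ |
| gap of the selected stock | $\varepsilon$ | $\varepsilon\to0$ | $0\to\varepsilon$ |
| gap of the other of stocks 2, 3 | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| $r$ | $0$ | $0$ | $1$ |
| $s$ | $0$ | $\omega$ | $\omega\to0$ |

On $[1,2]$ the reference strategy does not trade, $r=1$, and $\log(S^i/\tilde S^i)$ moves linearly to $-\log(1-\lambda)$. The prices are continuous and adapted, and their drifts are bounded independently of $\varepsilon$. The reference strategy trades only when the relevant gap is zero. So it belongs to $\mathcal A_0$, and $v_0=\mathbb E\log V_*(2)$.

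**PROPOSITION 6.1.** If $\varepsilon$ is small enough and $K\ge\varepsilon^{7/3}$, then $\Delta\ge c\,\varepsilon^{4/3}$ for every $\Pi\in\mathcal A_K$.

**Proof.** We may assume $\Delta<\infty$. Put $b=\varepsilon^{2/3}$ and

$$Y=e^2-e^3+s\,e^0,\qquad\phi(y)=\varepsilon\sqrt{b^2+y^2},$$

where $e^0,e^2,e^3$ are coordinates of $e$. The function $\phi$ is convex, $|\phi'|\le\varepsilon$, and $\phi''\ge c\varepsilon/b$ on $[-2b,2b]$. We list the ways in which $Y$ can change on $[0,1]$.

*Reference trades.* These leave $Y$ unchanged, because $s=0$ at sales and $s=\omega$ at purchases.

*Transactions of $\Pi$.* Let $x^i$ be the net purchase of stock $i$, valued at $\tilde S$ and divided by the value of $V$ before the transaction. Then $Y$ changes by

$$z=x^2-x^3-s\sum_{i\ge1}x^i$$

plus a term of modulus at most $2\chi_k$. The table shows that

$$g_1\ge\varepsilon|s|,\qquad g_2\ge\varepsilon|1-s|/2,\qquad g_3\ge\varepsilon|1+s|/2 .$$

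Per unit traded, selling stock 1 loses at least $g_1/2$, and buying stock $j\in\{2,3\}$ loses at least $g_j$. For small $\varepsilon$, every other trade loses at least $\varepsilon$. Hence $\chi_k\ge\varepsilon|z|/2$, and $\phi(Y)$ changes by at most $4\chi_k$.

*Continuous motion.* Between transactions, the drifts of $\pi$ and $\pi_*$ are values of the same polynomial map, whose coefficients are bounded. They contribute at most $C|e|$ to the modulus of the drift of $Y$. The motion of $s$ contributes at most $r\pi^0/\varepsilon$, since $\pi_*^0=0$ in phase III.

*Signs.* When a sign is revealed, $Y$ changes by $\omega e^0$. We count this before any transaction at that time. The conditional mean of the resulting change in $\phi(Y)$ is

$$\gamma_l=\tfrac12\phi(Y+e^0)+\tfrac12\phi(Y-e^0)-\phi(Y)\ge0,$$

evaluated at left limits at the time $u_l=(3l+1)\varepsilon$.

By (9) there is a deterministic $\tau\in[1/2,1]$ with $\mathbb E|e(\tau)|^2\le C\Delta$. Itô's formula and convexity of $\phi$ give

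$$\mathbb E\sum_{u_l\le\tau}\gamma_l\le\mathbb E\Big\{\varepsilon|e(\tau)|+\int_0^1\big(C\varepsilon|e|+r\pi^0\big)dt+4\sum_k\chi_k\Big\}\le C(\Delta+\varepsilon^2). \tag{10}$$

Now work on $G$. The reference holding of stock 1 is at least $(1-\varepsilon)^n\ge2/3$, and all reference holdings are bounded. Hence $c\varepsilon\le\pi_*^0(u_l)\le C\varepsilon$. For $l\ge1$ consider the window $(u_l-2\varepsilon,u_l)$, which consists of a phase III and the following phase I. While a portfolio is not traded, its proportions at two times are related by a map with Lipschitz constant at most $C$, and each proportion changes by a factor of at most $C$. There are four cases.

1. $\Pi$ trades in the window. Then some $\chi_k\ge cK$.
2. It does not trade, and $\pi^0(u_l-)\ge\pi_*^0(u_l)/2$. Then $\pi^0\ge c\varepsilon$ in phase III, so $\int r\pi^0dt\ge c\varepsilon^2$ over the window.
3. Neither case holds, and $|Y(u_l-)|\le b$. Then $c\varepsilon\le|e^0(u_l-)|\le C\varepsilon\le b$, so $\gamma_l\ge c\varepsilon^3/b$.
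4. Neither of the first two cases holds, and $|Y(u_l-)|>b$. Then $|e(u_l-)|>b$. Neither strategy trades inside phase I, so $|e|\ge cb$ there, and $\int|e|^2dt\ge c\varepsilon b^2$.

Each lower bound is at least $c\varepsilon^{7/3}$. The windows are disjoint, and at least $c/\varepsilon$ of them end before $1/2$. All the terms involved are non-negative off $G$ as well. So (9) and (10) give

$$c\,\varepsilon^{4/3}\le C(\Delta+\varepsilon^2),$$

which proves the claim for small $\varepsilon$. ■

**Proof of Theorem 3.2 ii).** For a given small $K$, choose $n=2^m$ with $K^{3/7}/2\le\varepsilon\le K^{3/7}$ and apply Proposition 6.1.

To obtain a single market, draw $m\ge m_0$ at time zero with probability proportional to $m^{-2}$, where $m_0$ is large. Reveal $m$ to the investor and run the market with $n=2^m$. Conditionally on each $m$ the loss is non-negative, by (9). The value of $m$ chosen above has probability at least $c/\log^2K$, and its conditional loss is at least $cK^{4/7}$. ■

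Case 2 is the cost of idle cash in Baumol's inventory model [3]. Cases 3 and 4 require two possible destinations for the proceeds of a sale, which is why the exponent changes at three stocks.
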